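\documentclass[11pt,letterpaper,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Thickened Cells, Squared Volumes and the Affine Localization of Random Cut Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A random cut tree sees only coordinates, yet its cells shrink at a rate
governed by the affine dimension $r$ of the sample. Guha proved this for
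the $\ell_p$ cut laws, together with a bound on expected stretch, using
Lewis's normalization, a net, and a branching process for every distant
pair of clusters. We give a short, self-contained proof with one
potential: the squared volume of a slightly thickened convex hull. A
uniform cut of a convex body lowers the expected sum of squared volumes
by a fraction of order $1/r$, whatever its direction. Localization and
stretch both follow from the resulting count of large cells. We recover
the theorem with its stated constants for every $p\geq1$. The new bounds
are also independent of $p$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A sample can have many coordinates and few degrees of freedom. A tree
that partitions it is useful once its cells are small, and one would like
the necessary depth to reflect only the degrees of freedom. Following the
cell of a single observation does not settle this. There can be $2^k$
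cells at depth $k$, and a guarantee has to cover all of them.

\citet{dasgupta2008random} obtained guarantees in terms of intrinsic
dimension by cutting in random directions, and \citet{dhesi2010random}
refined the number of levels needed for a large reduction in size.
Random cut trees \citep{guha2016rrcf} keep the given axes and favor the
wide ones. \citet[Section~2.3]{guha2026forests} showed that this is
enough when the sample lies in an affine subspace of dimension $r$. If
an axis is drawn in proportion to the $p$th power of its width, then with
probability at least $1-\eta$ all cells have at most half the original
$\ell_p$ diameter at depth
\begin{equation}
 \mathbb K_{r,p}(\eta)=\bigl\lceil\kappa\,[\,2r\log(1+16\kappa)+\log(1/\eta)\,]\bigr\rceil,
 \qquad \kappa=4^p\,r^{\max\{1,p/2\}},
 \label{eq:originaldepth}
\end{equation}
and tree distances have correspondingly bounded expected stretch. This
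theorem, on affine dimension, localization, and stretch, heads the main
results of that paper and underlies its comparison of energies. It has
since been applied to streaming kernels \citep{guha2026current}, and its
proof has been adapted to nonlinear time series \citep{guha2026energycast}.

The proof in \citet{guha2026forests} has four stages. The normalization
of \citet{lewis1978finite} gives a sharp comparison of a bounding box
with the diameter of its contents. A net divides the sample into
clusters. For every distant pair of clusters, estimates of gaps and
overlaps show that the cells meeting both die out, and a union bound
collects the pairs. Stretch then follows by restarting the argument in
blocks of levels.

We follow one number for each cell instead. The idea of measuring a
convex set by the volume of a small enlargement is the Steiner potential
that \citet{liu2021optimal} use for contextual search, where one side of
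each cut is kept. A tree keeps both sides, so we sum a higher power of
the volumes, as is customary for fragmentation processes
\citep{bertoin2006random}. For squares, the gain from a uniform cut is
the mean distance inequality of \citet{bonnet2021sharp}. They derive it
from rearrangement and Brunn's concavity principle; we prove it in a few
lines by shrinking half of the body toward a point. The resulting
argument has no net, no pairs of clusters, no Lewis normalization, and
no restarts. Its outside tools are H\"older's inequality, Markov's
inequality, and Cramer's rule.

\paragraph{Main Results}
The two items below summarize what is proved and where.

\begin{description}
\item{Counting large cells (Section~\ref{sec:count}).}
The expected number of cells above any fixed size is bounded by a
quantity that falls by a factor $e$ every $2r+2$ levels
(Proposition~\ref{prop:count}).

\item{Localization and stretch (Section~\ref{sec:stretch}).}
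With probability at least $1-\eta$, diameters halve within
$O(r^2\log(1+r)+r\log(1/\eta))$ levels. Two points at distance $\delta$
in a sample of diameter $\Delta$ have expected stretch
$O(r^2\log(2r\Delta/\delta))$ (Theorem~\ref{thm:main}). The implied
constants are absolute, and the bounds imply the original theorem for
all values of its parameters (Corollary~\ref{cor:original}).
\end{description}

\paragraph{Organization}
Section~\ref{sec:local} defines the trees and proves two elementary
geometric lemmas. Section~\ref{sec:global} introduces the potential and
draws the conclusions.

\section{Cuts and Convex Geometry}
\label{sec:local}
We first fix the cut law and isolate the one property of it that we
need. We then bound the size of the root box and measure what a uniform
threshold does to a convex body.

\subsection{The Cut Law and Its Ranges}
Fix $1\leq p<\infty$ and a finite set $S\subset\R^d$ of at least two
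points, with $\ell_p$ diameter $\Delta$. Repeated observations do not
affect the cuts and are counted once. For a nonempty compact set $A$,
its \emph{widths} and its \emph{range} are
\[
 w_j(A)=\max_{x\in A}x_j-\min_{x\in A}x_j,\qquad R(A)=\|w(A)\|_p .
\]
The range grows with $A$ and is at least the $\ell_p$ diameter of $A$.

\begin{definition}[Cells and tree distance]
\label{def:tree}
The cell at depth zero is $S$. A cell with one point is a leaf. Any other
cell $A$ draws an axis $j$ with probability $\pi_j=w_j(A)^p/R(A)^p$, and
then a uniform threshold between the extreme values of $x_j$ on $A$. Its
children $A^-$ and $A^+$ consist of its points below and above the
threshold, and they are cut in turn with fresh randomness. For
$a,b\in S$, the distance $d_T(a,b)$ is the range of the deepest cell
containing both.
\end{definition}

This is the $p$-cut law of \citet{guha2026forests}. As observed there
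for the separation of a pair, H\"older's inequality gives, for every
$h\in\R^d$ and with $w_j=w_j(A)$,
\begin{equation}
 \sum_{j:w_j>0}\pi_j\frac{|h_j|}{w_j}
 =\frac{\sum_{j:w_j>0}w_j^{p-1}|h_j|}{R(A)^p}
 \leq\frac{\|h\|_p}{R(A)}.
 \label{eq:holder}
\end{equation}

Throughout, $S$ lies in an affine subspace of dimension $r\geq1$. Our
bounds on the tree only weaken as $r$ grows, so we may take $r$ to be
the dimension of the affine hull of $S$. After a translation this hull
is a linear subspace $V$. We write $\vol$ for $r$-dimensional volume in
$V$, and $\log$ for the natural logarithm.

The root range will appear only inside a logarithm, so a rough bound
suffices. We use the classical choice of a basis of maximal volume, due
to Auerbach.

\begin{lemma}[Range of the root]
\label{lem:range}
$R(S)\leq r\Delta$.
\end{lemma}
\begin{proof}
Among the differences of points of $S$, choose $v_1,\ldots,v_r$ spanning
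a parallelepiped of largest volume. By Cramer's rule, every difference
equals $\sum_ic_iv_i$ with all $|c_i|\leq1$. Hence
$w_j(S)\leq\sum_i|(v_i)_j|$ for each $j$, and
$R(S)\leq\sum_i\|v_i\|_p\leq r\Delta$.
\end{proof}

\subsection{A Uniform Cut of a Convex Body}
The volumes of the two parts of a cut body add up to the whole. Their
squares add up to less, and convexity keeps the average loss from being
small.

\begin{lemma}[Squared volumes under a uniform cut]
\label{lem:cut}
Let $C\subset V$ be compact and convex, with $\vol C>0$ and
$L=w_j(C)>0$. Let $F(t)$ be the fraction of its volume on which $x_j$
exceeds its minimum over $C$ by at most $t$. Then
\[
 \int_0^L\bigl[F(t)^2+(1-F(t))^2\bigr]\,dt\leq(1-\gamma)L,
 \qquad \gamma=\frac1{r+1}-\frac1{4r+2}.
\]
\end{lemma}
\begin{proof}
Since $F$ is continuous, there is an $m$ with $F(m)=1/2$. Let $z\in C$
minimize $x_j$. For $0\leq s\leq1$, the map $x\mapsto z+s(x-z)$ sends
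$C$ into itself, multiplies $x_j-z_j$ by $s$, and multiplies volumes by
$s^r$. Applying it to the lower half of $C$ gives
$s^r/2\leq F(sm)\leq1/2$. The function $u^2+(1-u)^2$ decreases on
$[0,1/2]$, so the integral over $[0,m]$ is at most
\[
 m\int_0^1\bigl(1-s^r+\tfrac12s^{2r}\bigr)\,ds=(1-\gamma)m.
\]
Reversing the axis bounds the integral over $[m,L]$ by $(1-\gamma)(L-m)$.
\end{proof}

For independent uniform points $X,Y$ of $C$, the lemma says that
$\E|X_j-Y_j|\geq\gamma L$. In this form, and with the same sharp
constant, it is due to \citet[Sections~4.1--4.2]{bonnet2021sharp}.

\section{Volume, Localization, and Stretch}
\label{sec:global}
A small volume does not by itself make a cell small, since the cell may
be long and flat. We therefore add a small copy of the root hull to the
hull of every cell. Each cell then has a guaranteed minimum volume, so a
bound on the total potential limits the number of cells. The cost is
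that thickened siblings can overlap. Inequality~\eqref{eq:holder} keeps
that cost low while the parent has large range.

\subsection{Thickened Cells and Their Number}
\label{sec:count}

\begin{proposition}[Counting large cells]
\label{prop:count}
For $0<\rho\leq\Delta$, let $N_k(\rho)$ be the number of cells at depth
$k$ with range at least $\rho$. Then
\begin{equation}
 \E N_k(\rho)\leq\bigl(13r^2\Delta/\rho\bigr)^{2r}\,e^{-k/(2r+2)}.
 \label{eq:count}
\end{equation}
\end{proposition}
\begin{proof}
Call a cell \emph{large} if its range is at least $\rho$. Put
\[
 K=\conv S,\qquad \varepsilon=\frac{\rho}{12rR(S)},\qquad
 \widehat A=\conv A+\varepsilon K,\qquad \Phi(A)=(\vol\widehat A\,)^2 .
\]

Fix a large cell $A$ and condition on its cut axis $j$. Write $w=w_j(A)$
and $h=\varepsilon w_j(S)$, so that $\widehat A$ has width $w+h$ on this
axis. Let $\ell$ be the minimum of $x_j$ on $\widehat A$, and take $F$
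from Lemma~\ref{lem:cut} with $C=\widehat A$. The threshold lies at a
uniform distance $t\in[0,w]$ above the minimum of $x_j$ on $A$, and
\[
 \widehat{A^-}\subseteq\widehat A\cap\{x_j\leq\ell+t+h\},\qquad
 \widehat{A^+}\subseteq\widehat A\cap\{x_j\geq\ell+t\}.
\]
Therefore
\[
 \frac{\E[\Phi(A^-)+\Phi(A^+)\mid j]}{\Phi(A)}
 \leq\frac1w\int_h^{w+h}F(t)^2\,dt+\frac1w\int_0^w(1-F(t))^2\,dt
 \leq\Bigl(1+\frac hw\Bigr)(1-\gamma),
\]
by extending both integrals to $[0,w+h]$ and using Lemma~\ref{lem:cut}.
By \eqref{eq:holder}, the average of $h/w$ over the axis is at most
$\varepsilon R(S)/R(A)\leq1/(12r)$. Since
$\gamma-\frac1{2r+2}=\frac{r}{2(r+1)(2r+1)}\geq\frac1{12r}$, we obtain
\begin{equation}
 \E[\Phi(A^-)+\Phi(A^+)]\leq e^{1/(12r)-\gamma}\,\Phi(A)
 \leq e^{-1/(2r+2)}\,\Phi(A).
 \label{eq:drift}
\end{equation}

The parent of a large cell is large. By \eqref{eq:drift} and induction,
the sum of $\Phi$ over the large cells at depth $k$ thus has expectation
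at most $e^{-k/(2r+2)}\Phi(S)$. Now $\widehat S=(1+\varepsilon)K$, while
every $\widehat A$ contains a translate of $\varepsilon K$. Hence
$\E N_k(\rho)\leq(1+1/\varepsilon)^{2r}e^{-k/(2r+2)}$, and
Lemma~\ref{lem:range} gives $1+1/\varepsilon\leq13r^2\Delta/\rho$.
\end{proof}

\subsection{Depth and Tree Distance}
\label{sec:stretch}
Both guarantees come from \eqref{eq:count}. For localization we take
$\rho$ to be half the diameter. For stretch we take it to be the
distance of the pair, and charge that distance once for each common
cell, following \citet{guha2016rrcf} and \citet{guha2026forests}.

\begin{theorem}[Localization and stretch, uniformly in $p$]
\label{thm:main}
Let $1\leq p<\infty$, and let the finite set $S\subset\R^d$ have
$\ell_p$ diameter $\Delta>0$ and lie in an affine subspace of dimension
$r\geq1$. The tree of Definition~\ref{def:tree} has the following
properties.
\begin{enumerate}\setlength{\itemsep}{1pt}
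\item[(i)] Let $0<\eta<1$ and let $k$ be an integer with
\begin{equation}
 k\geq4r(r+1)\log(26r^2)+(2r+2)\log(1/\eta).
 \label{eq:depth}
\end{equation}
With probability at least $1-\eta$, all cells at depth $k$ have range,
and hence diameter, less than $\Delta/2$.
\item[(ii)] If $a,b\in S$ and $\delta=\|a-b\|_p>0$, then
$d_T(a,b)\geq\delta$ and
\begin{equation}
 \frac{\E\,d_T(a,b)}{\delta}\leq4r(r+1)\log\frac{13r^2\Delta}{\delta}+2r+3.
 \label{eq:stretch}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Proposition~\ref{prop:count} gives $\E N_k(\Delta/2)\leq\eta$. Apply
Markov's inequality.

(ii) Any cell containing $a$ and $b$ has range at least $\delta$. This
proves $d_T(a,b)\geq\delta$. It also bounds the probability $P_k$ that
the pair shares a cell at depth $k$:
\[
 P_k\leq\min\{1,\E N_k(\delta)\}\leq\min\{1,e^{-(k-k_0)/(2r+2)}\},
 \qquad k_0=4r(r+1)\log(13r^2\Delta/\delta).
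\]
By \eqref{eq:holder} with $h=a-b$, the cut of a common cell $A$
separates the pair with probability at most $\delta/R(A)$, and in that
event $d_T(a,b)=R(A)$. Depth $k$ therefore contributes at most
$\delta P_k$ to $\E\,d_T(a,b)$. Comparison with an integral gives
$\sum_{k\geq0}P_k\leq1+k_0+(2r+2)$, which is \eqref{eq:stretch}.
\end{proof}

It remains to compare the constants with \eqref{eq:originaldepth}.

\begin{corollary}[The theorem of \citealp{guha2026forests}]
\label{cor:original}
In the setting of Theorem~\ref{thm:main}, with probability at least
$1-\eta$ all cells at depth $\mathbb K_{r,p}(\eta)$ have diameter at most
$\Delta/2$. A leaf reached earlier is a single point. In addition,
$d_T(a,b)\geq\delta$ and
\[
 \frac{\E\,d_T(a,b)}{\delta}
 \leq2\,\mathbb K_{r,p}(1/2)\bigl(1+\lceil\log_2(\Delta/\delta)\rceil\bigr).
\]
\end{corollary}
\begin{proof}
From $26r^2\leq26^r$ we get $(26r^2)^{r+1}\leq(26r)^{2r}$. Since
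$\kappa\geq4r$, it follows that
\[
 D:=4r(r+1)\log(26r^2)\leq8r^2\log(26r)\leq2r\kappa\log(1+16\kappa).
\]
Also $2r+2\leq\kappa$, so $k=\mathbb K_{r,p}(\eta)$ satisfies
\eqref{eq:depth}. With $n=\lceil\log_2(\Delta/\delta)\rceil$ we have
$13r^2\Delta/\delta\leq(26r^2)^{1+n}$, and $2r+3\leq D$. The right side
of \eqref{eq:stretch} is thus at most
$(2+n)D\leq2(1+n)\mathbb K_{r,p}(1/2)$.
\end{proof}

\paragraph{Why the exponent disappears.}
In the net argument, progress means separating two given clusters. Its
rate depends on the $p$th power of the ratio of diameter to range, which
is why that ratio has to be estimated sharply. Lemma~\ref{lem:cut} gives
the same progress on every axis, and the choice of axis affects only the
overlap. The factor $4^pr^{\max\{1,p/2\}}$ in \eqref{eq:originaldepth}
accordingly becomes $2r+2$. The proof also covers $p=\infty$, where a
widest axis is always cut, because the bound in \eqref{eq:holder} and
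Lemma~\ref{lem:range} hold there too.

\paragraph{Energies and noise.}
Let $\lambda$ be the right side of \eqref{eq:stretch} at the smallest
positive distance in $S$. For any bandwidth $\sigma>0$, Jensen's
inequality gives
$e^{-\lambda\delta/\sigma}\leq\E\,e^{-d_T(a,b)/\sigma}\leq e^{-\delta/\sigma}$
for every pair. This is the step by which \citet{guha2026forests}
compares the averaged tree energy with distance energies, so on affine
data that comparison holds with the smaller factor $\lambda$. The
extensions to noisy samples \citep[Corollary~1]{guha2026forests} and to
nonlinear supports \citep{guha2026energycast} are separate statements,
and we do not reprove them.

\subsubsection*{AI Use Statement}
An AI system produced the proofs and the text of this paper.

\end{document}
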